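# Recovering all $K$-sparse signals from $(2+\varepsilon)K$ measurements at every sparsity, in polynomial time and with quasi-polynomial noise amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering every $K$-sparse vector of $\mathbb R^N$ requires $\min(2K,N)$ linear measurements. Prony's method uses $2K$ but amplifies the noise exponentially in $K$. Minimization of the $\ell_1$ norm is robust but needs of order $K\log(N/K)$ measurements. We show that an efficient and robust decoder can approach the optimal number, whatever the relation between $K$ and $N$.

For any fixed $\varepsilon>0$ we design a random structured matrix with at most $(2+\varepsilon)K$ rows and norm at most one, and a decoder that uses polynomially many real arithmetic operations. With probability $1-e^{-\Omega(K)}$, the decoder works for all signals at once. It amplifies arbitrary noise, and the deviation from sparsity, by at most $\exp(C_\varepsilon\log^6(2N/K))$. This factor is constant at fixed density, and for $K=o(N)$ a polylogarithmic number of bits per measurement suffices. A factor polynomial in $N/K$ is unavoidable. We obtain real-valued codes that robustly correct $K$ adversarial gross errors with redundancy $(2+\varepsilon)K$.

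**Keywords:** compressed sensing, worst-case analysis, error correction over the reals, power allocation, multipole expansions, list decoding.

## 1 Introduction

Barbier's thesis [1] asks how close an efficient, noise-tolerant algorithm can come to the information-theoretic limit of sparse linear estimation. Its answer concerns typical instances at fixed density $\rho=K/N$. With a spatially coupled matrix, message passing reconstructs random signals down to the optimal measurement rate [1, 2, 3]. The last chapter of [1] uses this to correct random gross errors on real codewords.

Two situations escape this approach. The signal may be chosen by an adversary who knows the matrix, as in the original problem of error correction over the reals [4, 5]. It may also be so sparse that $\rho\to0$, a natural regime for the microscopy images of [1, Ch. 8]. We treat both situations together.

As in [1], the gain comes from the design of the operator. We use a steep power allocation, so that what has been decoded at high power predicts most of what appears at lower power.

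### 1.1 Related works

Prony's method, or Reed–Solomon decoding over the reals, recovers all $K$-sparse signals from $2K$ measurements [6, Ch. 2]. The Vandermonde matrices that it inverts can be exponentially ill-conditioned [7]. Uniform recovery by $\ell_1$ minimization needs of order $K\log(N/K)$ measurements for every matrix [6, Ch. 10–11], and the fast combinatorial decoders [8, 9] use at least as many.

Robust schemes with $O(K)$ measurements are known when the signal is independent of the matrix [3, 10]. We know of no published polynomial-time decoder that handles all signals with $(2+\varepsilon)K$ measurements of polylogarithmic precision.

The proof borrows several ideas.

- The transform of Section 3 is a weighted relative of Alpert's multiwavelets [11] and of multipole expansions [12].
- Lemma 5 uses a robust form of Massey's uniqueness argument for linear recurrences [13].
- Section 4 combines expander hashing [8], weak recovery followed by a correction step [9], and model-based hard thresholding [14, 15].
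- It also uses the codes of Alon, Edmonds and Luby [16], whose list decoding we adapt from Srivastava and Tulsiani [17] to noisy real data. We replace their regularity lemma by a threshold-rank bound in the style of [18].
- The local list bound follows [19, 20, 21].

### 1.2 Main contributions of the present study

- We approach the optimal number of measurements for all signals and all sparsities, with quasi-polynomial noise amplification (Theorem 1).
- The main new tool is a transform, together with a predictor, that turns sparse recovery into the recovery of a few long packets of total size $(2+\varepsilon/2)K$ (Section 3).
- We list decode such packets, robustly and with almost no redundancy (Section 4).

Section 5 assembles the decoder.

## 2 Problem setting and main result

We observe $y=Fs+\xi$, with $F\in\mathbb R^{M\times N}$ and arbitrary noise $\xi$. Norms are Euclidean norms or the associated operator norms. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. We write $\sigma_K(s)$ for the distance from $s$ to the $K$-sparse vectors, and
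$$\ell=\lceil\log_2(2N/K)\rceil .$$
A *constant* depends only on $\varepsilon$. Running times count arithmetic operations and comparisons on real numbers.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there are constants $C,c_1>0$ with the following property. For all $1\le K\le N$, one can draw in polynomial time a matrix $F$ with $M\le(2+\varepsilon)K$ rows, together with a deterministic decoder. With probability at least $1-e^{-c_1K}$, we have $\|F\|\le1$ and, for all $s\in\mathbb R^N$, all $\xi\in\mathbb R^M$ and all $\delta>0$, the decoder maps $(y,\delta)$ to a vector $\hat x$ with*
$$\|\hat x-s\|\le\Gamma\,\big(\|\xi\|+\sigma_K(s)+\delta\big),\qquad \Gamma=\exp(C\ell^6).\tag{1}$$
*It uses at most $CN^{O(1)}\log(2+\|y\|/\delta)$ operations.*

The decoder is not told the noise level. Since rounding is a form of noise, $O(\ell^6+\log K)$ bits per measurement recover any $K$-sparse signal with small relative error.

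**Corollary 2 (error correction).** *There is an isometric encoder $E:\mathbb R^{n}\to\mathbb R^N$ with $n\ge N-(2+\varepsilon)K$ and the following property. From $Ea+g+\xi$, where $g$ is any $K$-sparse vector, one recovers $a$ within $(\Gamma+1)\|\xi\|+\Gamma\delta$, in the time bound of Theorem 1.*

*Proof.* Let $E$ be an isometry onto $\ker F$, and call the received word $\tilde y$. Then $F\tilde y=Fg+F\xi$. Decode $\hat g$ from it and return $E^\top(\tilde y-\hat g)$. ∎

The following limits are standard.

**Proposition 3.** *If $K<N$, $\|F\|\le1$ and any decoder satisfies the inequality in (1) with some $\Gamma$, then $M\ge\min(2K,N)$ and $1+2\Gamma\ge(N/4K)^{K/2M}$.*

*Proof.* Apply (1) to $y=Fs$ with the two $K$-sparse explanations $s$ and $s'$, and let $\delta\to0$. This gives $\|s-s'\|\le\Gamma\|F(s-s')\|$, hence the first claim.

There are at least $(N/4K)^{K/2}$ sets of size $K$ with pairwise intersections smaller than $K/2$ [6, Lemma 10.12]. Their normalized indicators have $1/\Gamma$-separated images in the unit ball of $\mathbb R^M$. There are at most $(1+2\Gamma)^M$ such points. ∎

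With $M=(2+\varepsilon)K$ and $N/K$ large, the best possible $\log\Gamma$ thus lies between the orders $\ell$ and $\ell^6$.

## 3 A multipole operator with power allocation

We place the signal on the leaves of binary trees, and each node summarizes its subtree by $L$ moments. A node receives $2L$ numbers from its children, passes $L$ to its parent and outputs the other $L$. We will see that the outputs can be predicted, except for a number of them that telescopes along the tree.

### 3.1 Definition of the operator

Let $c$ be a large integer constant, fixed in Section 5. Put
$$q=J=c\ell,\quad L=qJ,\quad B=2^{8L},\quad\gamma=B^{-6},\quad\eta=\gamma^{J+1}B^{-5},\quad t=\eta^L .$$
Until Section 5.3 we assume $K\ge12L/\varepsilon$. Let $T=\lfloor\varepsilon K/12L\rfloor$ and $h=\lceil\log_2(N/T)\rceil$. For $c$ large,
$$1\le h\le\ell+\log_2(24L/\varepsilon)\le\varepsilon J/8 .\tag{2}$$

Pad the signal with zeros to length $N'=T2^h<2N$, and place it on the leaves of $T$ complete binary trees of depth $h$. A node $v$ has depth $|v|$ and, if it is internal, children $v0$ and $v1$.

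If the path from $v$ to a leaf $i$ reads $b_1b_2\dots$, set $\theta_v(i)=\sum_jb_j\eta^{j-1}\in[0,2]$. The leaves are thus points of a thin Cantor set, and $\theta_v(i)=b+\eta\,\theta_{vb}(i)$ for $i$ below $vb$. Define vectors of $\mathbb R^L$, indexed by $0\le j<L$, by
$$\mu_v(x)_j=t^{|v|}\sum_{i\text{ below }v}x_i\,\theta_v(i)^j,\qquad m_{v,b}(x)_j=t^{-1}\eta^j\mu_{vb}(x)_j .$$

A pair $m=(m_0,m_1)$ acts on polynomials by
$$\langle m,f\rangle=\sum_{b=0,1}\ \sum_{j<L}m_{b,j}\,f^{(j)}(b)/j!\,.$$
Let $Wm=(\langle m,z^j\rangle)_{0\le j<2L}$. By the binomial formula, the first $L$ entries of $Wm_v(x)$ are $\mu_v(x)$.

Cut the last $L$ entries into $J$ consecutive *packets* of $q$ entries. Let the diagonal matrix $D$ keep the first $L$ entries and multiply packet number $g$ by $\gamma^g$. For internal $v$ put
$$U_v(x)=DWm_v(x).$$

The vector $\Phi x$ consists of the $J$ packets of every $U_v(x)$, and of $\mu_v(x)$ for every root, also cut into $J$ packets. It has $P=JN'$ packets in all.

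**Lemma 4.** *We have $\|W\|,\|W^{-1}\|\le B$, and for all $x$*
$$\sum_v\|U_v(x)\|^2\le2\|\Phi x\|^2,\qquad t^h\|x\|\le\|\Phi x\|\le B^2\|x\| .$$

*Proof.* The entries of $W$ are at most $4^L$. The polynomial
$$f_j=z^j(1-z)^L\sum_{i<L-j}\tbinom{L+i-1}{i}z^i$$
has degree less than $2L$, equals $z^j+O(z^L)$ at $0$, and vanishes to order $L$ at $1$. Hence $m_{0,j}=\langle m,f_j\rangle$ and $m_{1,j}=(-1)^j\langle m,f_j(1-z)\rangle$. Both polynomials have $\|\cdot\|_1\le32^L$, which bounds $W^{-1}$.

Since $t\eta^{-j}\le\eta$ for $j<L$,
$$\|\mu_{v0}\|^2+\|\mu_{v1}\|^2\le(\eta B\gamma^{-J})^2\|U_v\|^2\le\tfrac12\|U_v\|^2 .$$
The entries of the $U_v$ that are missing from $\Phi x$ are the $\mu_v$ of the internal nodes other than the roots. Summing over $v$ gives the first inequality. At a leaf $\|\mu_i\|=t^h|x_i|$, which gives the second.

Finally $\|U_v(x)\|$ is at most $B\sqrt{L2^h}$ times the norm of $x$ below $v$. Summing over the $h\le L$ depths gives the third. ∎

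### 3.2 Predicting the packets of one node

For a polynomial $\Lambda$ of formal degree $a<L$ and $m\in\mathbb R^L$, set $(\Lambda*m)_i=\sum_j\Lambda_jm_{i+j}$ for $0\le i<L-a$. Then $\|\Lambda*m\|\le\|\Lambda\|_1\|m\|$, and products of polynomials act by composition. A monic $\Lambda$ is written $z^a+\Lambda'$, where $\Lambda'$ is given the same formal degree.

Fix an internal node $v$, a current estimate $x$ and a tolerance $\tau$. Put $m=m_v(x)$ and
$$\nu=\eta B^3\gamma^{-J}\tau=\gamma\tau/B^2 .$$

Let $a_0,a_1\ge0$ be hypothetical numbers of nonzero components below the two children. The unknowns are a correction $r=(r_0,r_1)\in\mathbb R^{2L}$ and, for each $b$ with $a_b<L$, a monic polynomial $\Lambda_b$ of degree $a_b$. We minimize
$$\frac{\|DWr\|^2}{\tau^2}+\sum_{b:\,a_b<L}\left(\frac{\|\Lambda_b'\|^2}{(\eta B)^2}+\frac{\|\Lambda_b*m_b+z^{a_b}*r_b\|^2}{\nu^2}\right).\tag{3}$$
This is a linear least squares problem. We call $(a_0,a_1)$ *admissible at tolerance $\tau$* if the minimum is at most $5$.

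**Lemma 5.** *Let $s$ have $k_b$ nonzero components below $vb$, and let $\|U_v(s-x)\|\le\tau$.*

*(a) The pair $(k_0,k_1)$ is admissible at tolerance $\tau$.*

*(b) Let $(a_0,a_1)$ be admissible at some tolerance $\tau'\le\tau$, with minimizer $r$. Put*
$$d_b=\min(L,a_b+k_b),\qquad g=\lceil(d_0+d_1-L)_+/q\rceil .$$
*Then the packets $g+1,\dots,J$ of $U_v(s-x)-DWr$ have total norm at most $B\gamma\tau$.*

*Proof.* (a) Let $r^*=m_v(s-x)$, so that $\|r^*\|\le B\gamma^{-J}\tau$. If $k_b<L$, let $\Lambda^*_b=\prod_i(z-\eta\theta_{vb}(i))$, where $i$ runs over the support of $s$ below $vb$. Then
$$\Lambda_b^**m_{v,b}(s)=0,\qquad\|\Lambda_b^{*\prime}\|_1\le(1+2\eta)^L-1\le\eta B .$$
Consequently $\Lambda_b^**m_b+z^{k_b}*r_b^*=-\Lambda_b^{*\prime}*r^*_b$, which has norm at most $\nu$. Each of the at most five terms of (3) is therefore at most $1$.

(b) At the minimizer, each term of (3) is at most $9$, and this remains true with $\tau$ in place of $\tau'$. Thus
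$$\|r\|\le3B\gamma^{-J}\tau,\qquad\|\Lambda_b'\|_1\le3\sqrt L\,\eta B .$$
The difference $e=r^*-r$ satisfies $\|DWe\|\le4\tau$ and $\|e\|\le4B\gamma^{-J}\tau$. We must bound the late packets of $DWe$.

We first show that $e_b$ is almost supported on its first $d_b$ entries. Suppose $d_b<L$. Then
$$\|\Lambda_b*(m_b+r_b)\|\le3\nu+\|\Lambda_b'*r_b\|\le4\nu .$$
Since $e_b=m_{v,b}(s)-(m_b+r_b)$ and the two polynomials commute,
$$\|(\Lambda_b\Lambda_b^*)*e_b\|=\|\Lambda_b^**\Lambda_b*(m_b+r_b)\|\le8\nu .$$
The product $\Lambda_b\Lambda_b^*$ equals $z^{d_b}$ plus a polynomial with $\|\cdot\|_1\le\eta B^2$. So the entries of $e_b$ of index at least $d_b$ have norm at most $8\nu+\eta B^2\|e\|\le12\nu$.

We may therefore write $e=e'+e''$, where $e'_b$ is supported on the indices below $d_b$ and $\|e''\|\le17\nu$. Then $\|DWe''\|\le\gamma\tau$ and $\|DWe'\|\le5\tau$.

Let $d=d_0+d_1$. The functional $\langle e',\cdot\rangle$ vanishes on the multiples of $z^{d_0}(z-1)^{d_1}$. For $d\le j<2L$, the quotient of $z^j$ by this polynomial has $\|\cdot\|_1=\binom{d_1+j-d}{j-d}\le4^L$. The remainder thus has $\|\cdot\|_1\le2\cdot8^L$, and
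$$|(We')_j|\le2\cdot8^L\max_{i<d}|(We')_i| .$$

The entries of index $i<d$ have weight at least $\gamma^g$ in $D$. Those of the packets $g+1,\dots,J$ have index at least $d$ and weight at most $\gamma^{g+1}$. These packets of $DWe$ therefore have norm at most $(10\sqrt L\,8^L+1)\gamma\tau\le B\gamma\tau$. ∎

### 3.3 Predicting all the packets

Put $p=\lfloor(2+\varepsilon/2)K/q\rfloor$.

**Proposition 6.** *There is a polynomial-time routine $\mathrm{Predict}(x,\Delta')$ that either fails or returns a vector $\pi$ with $\|\pi\|\le B\Delta'$. For every $K$-sparse $s$:*

*(a) If $\|\Phi(s-x)\|\le\Delta'$, the routine does not fail.*

*(b) If it does not fail and $\Delta\ge\max(\Delta',\|\Phi(s-x)\|)$, then*
$$\Phi(s-x)=\pi+u+u',$$
*where $u$ has at most $p$ nonzero packets and $\|u'\|\le B^{-4}\Delta$.*

*Proof.* Let $\tau'=\Delta'\sqrt{2/T}$. The routine looks for integers $a_v\ge0$ and a set $X$ of at most $T$ internal nodes such that:

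- $a_v=a_{v0}+a_{v1}$ at every internal node;
- the values at the roots sum to at most $K$;
- $(a_{v0},a_{v1})$ is admissible at tolerance $\tau'$ at every internal $v\notin X$.

Dynamic programming solves this problem. For each node $v$ and each $a_v\le K$, one computes from the leaves upward the least number of nodes of its subtree that must be put in $X$. One then combines the roots in the same way.

If there is no solution the routine fails. Otherwise $\pi$ consists of the packets of $DWr$ at each internal $v\notin X$, and of zeros elsewhere. Thus $\|\pi\|\le3\tau'\sqrt{N'}\le B\Delta'$.

Let $k_v$ count the nonzero components of $s$ below $v$. For $\Delta\ge\|\Phi(s-x)\|$ put $\tau=\Delta\sqrt{2/T}$. By Lemma 4, the set $X_\Delta$ of nodes with $\|U_v(s-x)\|>\tau$ has at most $T$ elements.

For (a), take $\Delta=\Delta'$. By Lemma 5(a), the choice $a_v=k_v$, $X=X_\Delta$ is a solution.

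For (b), let $u$ be the restriction of $\Phi(s-x)-\pi$ to the following packets:

- those of the root summaries;
- all the packets of the nodes in $X\cup X_\Delta$;
- at every other internal node $v$, the first $g_v$ packets, with $g_v$ as in Lemma 5(b).

The rest has norm at most $B\gamma\tau\sqrt{N'}\le B^{-4}\Delta$.

It remains to count these packets. Put $n_v=a_v+k_v$, which is additive and sums to at most $2K$ at each depth. At every internal node,
$$(d_0+d_1-L)_+=\min(L,n_{v0})+\min(L,n_{v1})-\min(L,n_v).$$
The sum over $v$ telescopes and is at most $2K$. A term is nonzero only if $n_v>L$, which happens at no more than $2Kh/L$ nodes. Rounding up to whole packets costs less than $q$ at each of them. By (2), the number of entries in the packets of $u$ is at most
$$2K+2Kh/J+3TL\le(2+\varepsilon/2)K.\qquad∎$$

## 4 List decoding of sparse packets

We must now measure $u$ with hardly more rows than it has nonzero entries. This is half of what unique decoding would need, so the decoder will return a short list. Apart from $P,p,q$, the notation of this section is local, and constants depend only on $\varepsilon'$.

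**Proposition 7.** *For every $\varepsilon'\in(0,1]$ there are integers $q_0,C_0$ and a number $c_0>0$ with the following property. Suppose that $q_0$ divides $q$, that $P/p\ge C_0$ and that $q\ge C_0\ln(eP/p)$. One can draw in polynomial time a matrix $A$, acting on $P$ packets of size $q$, with at most $(1+\varepsilon')pq$ rows. With probability at least $1-e^{-c_0pq}$, we have $\|A\|\le1$ and:*

*(a) Given $z$ and $\theta>0$, an algorithm outputs at most $C_0$ vectors in time $\mathrm{poly}(Pq)\log(2+\|z\|/\theta)$. Every $u$ with at most $p$ nonzero packets and $\|Au-z\|\le\theta$ lies within $C_0(P/p)^2\theta$ of one of them.*

*(b) Every $u$ with at most $p$ nonzero packets satisfies $\|u\|\le2C_0^2(P/p)^2\|Au\|$.*

Part (b) follows from (a). Take $z=0$ and any $\theta>C_0\|Au\|$. Two of the vectors $0,u,\dots,C_0u$ are close to the same output, so $\|u\|\le2C_0(P/p)^2\theta$. The rest of this section proves (a).

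### 4.1 Construction

Put $Q=pq$. Let $\zeta\le\varepsilon'$ be a small constant, fixed below, and set
$$\beta=\zeta^3/2000,\quad\sigma=\varepsilon'\beta/12,\quad\zeta'=\zeta\beta/2,\quad r=\lceil4/\sigma\rceil,\quad w=\lceil3r/\sigma\rceil,\quad R=\lfloor\sigma^{-r}\rfloor .$$
Let $d$ be large compared with all these constants, let $q_0=dw$, and finally take $C_0$ large.

**Hashing.** Cut each packet into $I=q/q_0$ pieces, and let $n_c=\lceil p/\beta\rceil$. Independently for each $j\le I$, inject the $j$-th pieces of all packets at random into $n_c\lceil P/n_c\rceil$ slots, grouped into $n_c$ equal *cells*. Let $Hu$ list the sums of the pieces in the $n=In_c$ cells.

Then $\|H\|^2\le2P/p$, and $Hu$ has $qn_c\le(1+\beta)Q/\beta$ coordinates. If $u$ has at most $p$ nonzero packets, $Hu$ has at most $\beta n$ nonzero cells.

Let $g=\lceil6p/\zeta\rceil\le7p/\zeta$. With probability at least $1-e^{-\zeta pI/4}$:

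> **(H)** In any set of at most $g$ packets, at most $\zeta Q$ coordinates lie in pieces that share a cell with another piece of the set.

To see this, fix $g$ packets and expose their pieces one at a time. Each falls in an occupied cell with conditional probability at most $2g/n_c\le14\beta/\zeta$. These bounds sum to less than $\zeta pI/20$. By the Chernoff bound, at least $\zeta pI/2$ such events occur with probability at most $e^{-\zeta pI/2}$. Each event accounts for at most two pieces. Finally, the number of sets is at most $(eP/p)^{7p/\zeta}\le e^{\zeta pI/4}$.

**Local checks.** For every $n$ and $d\ge3$ there is a $d$-regular bipartite multigraph on $n+n$ vertices whose biadjacency matrix $\mathbf A$ has second singular value at most $2\sqrt d$. It can be found in polynomial time [22, 23].

Identify its left vertices with the cells. Each cell sends one *symbol* of $\mathbb R^w$ along each of its edges. For a vector $\omega$ of cells, the right vertex $v$ receives $\omega_v\in(\mathbb R^w)^d$.

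Let $\kappa=\lceil(1-\beta-3\sigma)d\rceil\le(1-\beta-2\sigma)d$. The local code consists of the polynomials of degree less than $\kappa w$. The symbol number $e$ of a polynomial lists its derivatives of orders $0,\dots,w-1$ at the point $e\in\{1,\dots,d\}$. A nonzero codeword has fewer than $\kappa$ zero symbols.

Let $G$ be a parity-check matrix of this code with orthonormal rows. We measure $G(Hu)_v$ for all $v$. This takes at most $(\beta+3\sigma)qn_c\le(1+\varepsilon'/2)Q$ rows.

**Correction rows.** Let $\mathcal M$ be the set of vectors with at most $g$ nonzero packets and at most $3\zeta Q$ nonzero coordinates. We also measure $Vu$, where $V$ has $\lfloor\varepsilon'Q/2\rfloor$ rows and independent centered Gaussian entries of variance $1/\lfloor\varepsilon'Q/2\rfloor$.

A union of three supports from $\mathcal M$ has size at most $9\zeta Q$. The number of such unions is at most
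$$(eP/p)^{21p/\zeta}\,(7e/3\zeta^2)^{9\zeta Q}=e^{O(\zeta\log(1/\zeta))Q}.$$
Use the usual bounds on the extreme singular values of Gaussian matrices [6, Ch. 9] and a union bound. For $\zeta$ small enough, with probability $1-e^{-\Omega(Q)}$, we have $\|V_S^\top V_S-\mathrm{Id}\|\le1/4$ for all these unions $S$, and $\|V\|=O(\sqrt{P/p})$. This fixes $\zeta$.

The matrix $A$ stacks the two kinds of rows and is divided by a constant times $\sqrt{P/p}$. Before this division, we will obtain an accuracy $O(P/p)\,\theta$, which is enough.

### 4.2 The local lists are short

Call $\xi\in(\mathbb R^w)^d$ *thin* if it has at most $(\beta+\sigma)d$ nonzero symbols. It then has at least $\kappa+\sigma d$ zero symbols.

**Lemma 8.** *There is a constant $C_1$ such that:*

*(a) $\|\xi\|\le C_1\|G\xi\|$ whenever $\xi$ has at least $\kappa$ zero symbols;*

*(b) among any $R+1$ thin vectors $\xi^i$, two are within distance $C_1\max_{i,j}\|G(\xi^i-\xi^j)\|$.*

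*Proof.* Part (a) follows from injectivity on finitely many subspaces.

For (b), we first show that a coset $\xi^0+\ker G$ contains at most $R$ thin vectors. Each of them is $\xi^0-f$, where the codeword $f$ agrees with $\xi^0$ on at least $\kappa+\sigma d$ symbols.

Suppose that $r$ such codewords are linearly independent, with span $Y$. Let $Y_e$ be the subspace of $Y$ whose symbol number $e$ vanishes. If $n_e$ of the $r$ codewords agree with $\xi^0$ at $e$, then $\dim Y_e\ge n_e-1$. The Wronskian of $Y$ is nonzero, has degree less than $r\kappa w$, and vanishes at $e$ to order at least $(w-r+1)\dim Y_e$. Hence
$$r(\kappa+\sigma d)-d\le\sum_e\dim Y_e\le\frac{r\kappa w}{w-r+1}\le r\kappa(1+\sigma/2).$$
This gives $r\sigma\le2$, a contradiction. So all the codewords $f$ lie in a space $Y$ of dimension less than $r$.

Now fix $f$ and draw $r$ positions independently and uniformly. Consider the subspace of $Y$ that vanishes at the positions drawn so far. With probability at least $\sigma$, the next position is one where $f$ agrees with $\xi^0$ and which shrinks this subspace, unless it is already zero. So with probability at least $\sigma^r$, $f$ is the only element of $Y$ that agrees with $\xi^0$ at all the draws. These events are disjoint for distinct $f$, which gives the bound $R$.

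Finally, fix $R+1$ thin supports. The tuples with these supports and with equal images under $G$ form a subspace. It is contained in the union of the subspaces $\{\xi^i=\xi^j\}$, hence in one of them. A linear map that vanishes on the kernel of another is bounded in norm by a multiple of it. This gives (b) for these supports, and there are finitely many choices of supports. ∎

### 4.3 Choosing from the local lists

**Lemma 9.** *Let $\mathbf M$ have rows indexed by $[n]\times[R]$ and columns by $[n]$, with $0\le\mathbf M_{(v,i),j}\le\mathbf A_{vj}$. If $\sqrt d\ge16R/\lambda^2$, then $\mathbf M$ has at most $16R^{3/2}/\lambda^3$ singular values above $\lambda d$.*

*Proof.* Let $\mathbf A'$ be $\mathbf A$ with each row repeated $R$ times. Then $\|\mathbf M\|\le\|\mathbf A'\|=d\sqrt R$. Also, $\mathbf A'$ is within $2\sqrt{dR}$ in norm of the matrix with all entries $d/n$.

Suppose there are $k\ge1$ singular values above $\lambda d$. Let $\phi_a,\psi_j\in\mathbb R^k$ be the rows of the corresponding matrices of singular vectors. Then
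$$\sum_a\phi_a\phi_a^\top=\sum_j\psi_j\psi_j^\top=\mathrm{Id},\qquad\sum_{a,j}\mathbf M_{aj}\langle\phi_a,\psi_j\rangle\ge k\lambda d .$$
The indices $j$ with $\|\psi_j\|^2<\lambda^2k/4Rn$ contribute at most $k\lambda d/2$ to the last sum. Discard them, and also the $a$ with $\phi_a=0$. By the Cauchy–Schwarz inequality,
$$(k\lambda d/2)^2\le\Big(\sum\mathbf A'_{aj}\frac{\langle\phi_a,\psi_j\rangle^2}{\|\phi_a\|\|\psi_j\|}\Big)\Big(\sum\mathbf A'_{aj}\|\phi_a\|\|\psi_j\|\Big).$$

The second factor is at most $dk\sqrt R$. The first pairs the matrices $\phi_a\phi_a^\top/\|\phi_a\|$ and $\psi_j\psi_j^\top/\|\psi_j\|$ through $\mathbf A'$. It is therefore at most
$$\frac dn\cdot\frac{\sum_a\|\phi_a\|}{\min_j\|\psi_j\|}+2k\sqrt{dR}\le\frac{2dR}\lambda+2k\sqrt{dR}.$$
Hence $k\lambda^2/4\le2R^{3/2}/\lambda+2kR/\sqrt d$, and the claim follows. ∎

**Lemma 10.** *Given $(z_v)$ and $\theta$, one can compute in polynomial time a constant number of vectors $\hat\omega$. Each has at most $3Q$ nonzero coordinates and norm $O(\|z\|+\theta)$. Let $\omega$ have at most $\beta n$ nonzero cells and satisfy $\sum_v\|G\omega_v-z_v\|^2\le\theta^2$. Then for one of the outputs,*
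$$\omega-\hat\omega=e'+e'',$$
*where $\|e'\|=O(\theta)$ and $e''$ has at most $\zeta Q$ nonzero coordinates.*

*Proof.* Put $\theta_1=\theta\sqrt{3/\zeta'n}$. At each $v$, solve $G\xi\approx z_v$ by least squares on every thin support. Keep the solutions with residual at most $\theta_1$. Select from them a maximal set $\Xi_v$ with pairwise distances above $2C_1\theta_1$. By Lemma 8(b), $|\Xi_v|\le R$.

For $\xi\in\Xi_v$, let $\mathbf M_{(v,\xi),j}$ count the edges $e$ between $v$ and the cell $j$ for which $\|\xi_e\|\le4C_1\theta_1$. Complete $\mathbf M$ with zero rows.

Apply Lemma 9 with $\lambda=\sigma\sqrt{\zeta'/108}$. An approximate singular value decomposition of the integer matrix $\mathbf M$ gives an orthogonal projection $\Pi$ of constant rank with $\|\mathbf M-\Pi\mathbf M\|\le2\lambda d$. In its range, enumerate a $\lambda d\sqrt n$-net of the ball of radius $d\sqrt{Rn}$. This net has constant size.

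For each point $\chi$ of the net, let $\hat\omega_v$ be the element of $\Xi_v$ that maximizes $\chi_{(v,\xi)}$, or zero if $\Xi_v$ is empty. Thinness and Lemma 8(a) give the bounds on the support and on the norm.

Let $f$ be the indicator of the zero cells of $\omega$. Some $\chi$ satisfies $\|\chi-\mathbf Mf\|\le3\lambda d\sqrt n$. Each of the following conditions then fails for at most $\zeta'n/3$ vertices $v$:

1. $\|G\omega_v-z_v\|\le\theta_1$, by Markov's inequality;
2. $(\mathbf Af)_v\ge(1-\beta-\sigma)d$, because $\mathbf Af$ is within $2\sqrt{dn}$ of its mean and $d$ is large;
3. $|\chi-\mathbf Mf|\le\sigma d/2$ on all the rows of $v$, by the choice of $\lambda$.

Suppose all three hold. Then $\omega_v$ is thin, and the least squares solution on its support is within $2C_1\theta_1$ of it. So some $\xi^*\in\Xi_v$ is within $4C_1\theta_1$ of $\omega_v$. It follows that $(\mathbf Mf)_{(v,\xi^*)}=(\mathbf Af)_v$, and hence
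$$(\mathbf Mf)_{(v,\hat\omega_v)}\ge(1-\beta-2\sigma)d\ge\kappa .$$
Thus $\hat\omega_v-\omega_v$ has at least $\kappa$ symbols of norm at most $4C_1\theta_1$, and its image under $G$ has norm at most $2\theta_1$. Lemma 8(a) gives $\|\hat\omega_v-\omega_v\|=O(\theta_1)$.

These vertices make up $e'$. The others carry at most $\zeta'qn_c\le\zeta Q$ coordinates. ∎

### 4.4 Undoing the hash and correcting

Apply Lemma 10 with $\omega=Hu$, and process each output $\hat\omega$ as follows. Every coordinate of $u$ has one *image* among the coordinates of $Hu$. Let $Z$ be the support of $\hat\omega$, and let $\mathcal U$ be the set of packets with at least $\zeta q$ images in $Z$.

We have $|\mathcal U|<5p/\zeta$. Otherwise, (H) applied to $\lceil5p/\zeta\rceil$ of these packets would give $|Z|\ge5Q-\zeta Q>3Q$. Define $\hat u$ by copying the values of $\hat\omega$ on the packets of $\mathcal U$, and by zero elsewhere.

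Take the correct $\hat\omega$, and let $\mathcal S$ be the set of nonzero packets of $u$. Then $u-\hat u$ is supported on $\mathcal U\cup\mathcal S$, which has at most $g$ packets. Within these packets, set aside:

- the coordinates that collide in the sense of (H);
- the other coordinates whose image is in the support of $e''$;
- the coordinates in $\mathcal S\setminus\mathcal U$ whose image is in $Z$.

Each class has at most $\zeta Q$ elements. The remaining coordinates have distinct images, and on them $u-\hat u$ equals the value of $e'$ at the image. Therefore
$$u-\hat u=u^\circ+u^\bullet,\qquad u^\circ\in\mathcal M,\quad\|u^\bullet\|=O(\theta).$$

From the correction rows we know $z'=Vu^\circ+e$, with $\|e\|=O(\|V\|\theta)$. Starting from $u^0=0$, iterate
$$u^{j+1}=\mathrm{Proj}_{\mathcal M}\big(u^j+V^\top(z'-Vu^j)\big).$$
The nearest-point projection is computed by dynamic programming over the packets.

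On the union of the supports of $u^{j+1}$ and $u^\circ$, the vector $u^{j+1}$ is at least as close as $u^\circ$ to the argument of the projection. The triangle inequality and the property of $V$ then give
$$\|u^{j+1}-u^\circ\|\le\tfrac12\|u^j-u^\circ\|+2\|V\|\|e\| .$$
Also $\|u^\circ\|\le2(\|z'\|+\|e\|)$. After $\lceil\log_2(2+\|z'\|/\theta)\rceil$ iterations, $\hat u+u^j$ is within $O(P/p)\,\theta$ of $u$. This proves Proposition 7. ∎

## 5 The decoder

We apply Proposition 7 with $\varepsilon'=\varepsilon/5$ and with $P,p,q$ from Section 3. We have $K\le pq\le(2+\varepsilon/2)K$, so $L/3\le P/p\le L2^\ell$.

Choose $c$ to be a large multiple of $q_0$. Then (2) and the hypotheses of the proposition hold, and $2C_0^2(P/p)^2\le B$. The measurement matrix is
$$F=A\Phi/B^2,$$
without the padding columns. Its norm is at most one, and it has at most $(1+\varepsilon/5)(2+\varepsilon/2)K\le(2+\varepsilon)K$ rows.

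It suffices to prove (1) for $K$-sparse $s$, since the remainder of $s$ adds at most $\sigma_K(s)$ to the noise. After multiplying the data by $B^2$, we write $y=A\Phi s+\xi$.

### 5.1 The predictor recognizes good estimates

**Lemma 11.** *If $\mathrm{Predict}(x,\Delta')$ does not fail, then for every $K$-sparse $s$*
$$\|\Phi(s-x)\|\le2B\|A\Phi(s-x)\|+4B^2\Delta' .$$
*If $x$ is itself $K$-sparse, the last term can be dropped.*

*Proof.* Let $\Delta=\|\Phi(s-x)\|$. We may assume $\Delta\ge\Delta'$. Write $\Phi(s-x)=\pi+u+u'$ as in Proposition 6. By Proposition 7(b),
$$\|u\|\le B\big(\|A\Phi(s-x)\|+\|\pi\|+\|u'\|\big).$$
Hence $\Delta\le B\|A\Phi(s-x)\|+2B(B\Delta'+B^{-4}\Delta)$, which gives the claim.

If $x$ is $K$-sparse, Proposition 6(a) with $s=x$ shows that the routine succeeds for every $\Delta'>0$. ∎

### 5.2 Iterative refinement

Start from $x^0=0$ and $\Delta_0=4B\|y\|$, and let $\Delta_i=2^{-i}\Delta_0$. While $\Delta_i>\delta$, perform the following steps, and stop if one of them fails.

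1. Compute $\pi=\mathrm{Predict}(x^i,\Delta_i)$.
2. List decode $z=y-A\Phi x^i-A\pi$ with $\theta=2B^{-4}\Delta_i$.
3. For each output $\hat u$, let $x'$ minimize $\|\Phi(x'-x^i)-\pi-\hat u\|$.
4. Put $\Delta'=3B^{-3}\Delta_i$. Let $x^{i+1}$ be any such $x'$ for which $\|y-A\Phi x'\|\le2\Delta'$ and $\mathrm{Predict}(x',\Delta')$ succeeds.

At the end, keep the $K$ largest entries of each iterate. Among these truncations, return the one $\hat x$ with the smallest residual.

**One round halves the error.** Suppose $\|\Phi(s-x^i)\|\le\Delta_i$ and $\|\xi\|\le B^{-4}\Delta_i$. By Proposition 6, step 1 succeeds and $z=Au+Au'+\xi$. So $\|z-Au\|\le\theta$, and some output satisfies $\|\hat u-u\|\le B\theta$.

Step 3 is an orthogonal projection on the range of $\Phi$. The corresponding $x'$ therefore has
$$\|\Phi(s-x')\|\le B\theta+\|u'\|\le\Delta',$$
and it passes step 4. By Lemma 11, any $x'$ that passes step 4 satisfies
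$$\|\Phi(s-x')\|\le6B\Delta'+4B^2\Delta'\le15B^{-1}\Delta_i\le\Delta_{i+1}.$$

**The final error.** Lemma 11 with $x=0$ gives $\|\Phi s\|\le2B(\|y\|+\|\xi\|)$. So either $\|\Phi s\|\le4B\|\xi\|$, or the induction starts at $x^0$. In both cases some iterate has
$$\|\Phi(s-x^i)\|\le\delta+B^4\|\xi\| .$$
By Lemma 4, its truncation $\bar x$ is within $2t^{-h}(\delta+B^4\|\xi\|)$ of $s$.

The residual of $\hat x$ is at most that of $\bar x$. Lemmas 4 and 11 then give
$$\|s-\hat x\|\le2Bt^{-h}\big(2\|\xi\|+B^2\|s-\bar x\|\big)\le B^{O(1)}t^{-2h}(\|\xi\|+\delta).$$
Since $\log_2t^{-h}=8L^2h(6J+11)=O(\ell^6)$, this proves (1).

**The running time.** There are $O(L+\log(2+\|y\|/\delta))$ rounds. Step 4 ensures that $\|y-A\Phi x^i\|\le\Delta_i$ in every round, so $\|z\|/\theta\le B^5$. Each round therefore takes polynomial time.

### 5.3 Very sparse signals

It remains to treat $K<12L/\varepsilon=O(\ell^2)$. Here Prony's method is accurate enough. Take $\theta_i=i/N$ and $F_{ji}=\theta_i^j/\sqrt{2KN}$ for $0\le j<2K$, so that $\|F\|\le1$.

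Find a polynomial $\Lambda$ of degree at most $K$, with $\|\Lambda\|_1=1$, that solves the $K$ equations
$$\sum_k\Lambda_ky_{j+k}=0,\qquad0\le j<K .$$
Let $\mathcal T$ consist of the $K$ indices where $|\Lambda(\theta_i)|$ is smallest. Return the least squares solution supported on $\mathcal T$.

Lagrange polynomials on at most $K+1$ of the points $\theta_i$ have $\|\cdot\|_1\le(2N)^K$. This has three consequences:

- The $K$-sparse vector $(s_i\Lambda(\theta_i))_i$ has its first $K$ moments bounded by $\sqrt{2KN}\|\xi\|$. Hence $|s_i\Lambda(\theta_i)|\le(2N)^{O(K)}\|\xi\|$.
- Outside $\mathcal T$ we have $|\Lambda(\theta_i)|\ge(K+1)^{-1}(2N)^{-K}$.
- The columns of $F$ in $\mathcal T$ have least singular value at least $(2N)^{-O(K)}$.

The error is thus at most $(2N)^{O(K)}\|\xi\|$. Since $N\le K2^\ell$, this factor is $e^{O(\ell^3)}$. The proof of Theorem 1 is complete. ∎

## 6 Concluding remarks and open questions

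With a designed matrix, worst-case compressed sensing can be solved in polynomial time at almost the optimal number of measurements. This holds at every sparsity and with polylogarithmic precision.

The result concerns this particular operator and says nothing about Gaussian or Fourier matrices. The constants grow very fast as $\varepsilon\to0$, and the scheme is not practical as it stands.

We have not closed the gap in the noise amplification. Proposition 3 forces a power of $N/K$, whereas Theorem 1 gives $\exp(O(\log^6(2N/K)))$. Whether an efficient decoder can achieve a power of $N/K$ with $(2+\varepsilon)K$ measurements is the main question left open here.

It would also be of interest to make the matrix deterministic. A further question is whether $(1+\varepsilon)K$ measurements suffice at every sparsity when the decoder may output a short list.
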